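# Deterministic Gap Closing with Nearly Optimal Work in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigel, Alon, Apaydin, Fortnow and Kasif modeled gap closing by multiplex PCR as the search for a hidden matching among $n$ chemicals. They gave a randomized seven-round procedure with expected work about $0.72135\,n\log n$, against a lower bound of $0.5\,n\log n-O(n)$. We give, for every $0<\varepsilon\le1/2$, a deterministic procedure with $O(\log(1/\varepsilon))$ rounds and worst-case work $(0.5+\varepsilon)n\log n+O(n)$. On a matching with $m$ pairs its work is at most $(m+\varepsilon n)\log n+O(n)$. For this guarantee in terms of $m$, and for small $\varepsilon\ge1/\log n$, the number of rounds is optimal among deterministic procedures to within a factor $O(\log\log(1/\varepsilon))$. We also show that three deterministic rounds achieve work $0.72105\,n\log n$ for large $n$. The fixed pooling tables that these procedures use are obtained by the probabilistic method.

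## 1. Introduction

Shotgun sequencing leaves a genome in pieces whose order and orientation are unknown. To recover them, one designs a primer for each end of each piece and looks for the pairs of primers that yield a PCR product. Tettelin et al. [7] showed how to save experiments by placing many primers in one tube. Each experiment is slow, but many can run side by side. Two resources therefore matter: the number of tubes, called the *work*, and the number of parallel *rounds*.

Beigel et al. [4] made this a precise search problem. They proved that work $0.5\,n\log n-O(n)$ is necessary and attained $0.5\,n\log n+O(n)$ with linearly many rounds. Their main result is a randomized seven-round algorithm with expected work $(1/(2\ln2)+o(1))\,n\log n$. They asked whether this constant can be lowered and whether a randomized step of their algorithm can be made deterministic.

Alon et al. [2] reached the same constant in two randomized rounds, using randomly labeled projective planes. They also proved that one deterministic round requires $\Omega(n^2)$ work. Their deterministic $r$-round algorithms do work $n^{1+1/(2(r-1))}$ up to logarithmic factors.

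For general graphs with a known number $m$ of edges, Angluin and Chen [3] and Abasi and Bshouty [1] gave randomized constant-round algorithms with work $O(m\log n)$. The deterministic constant-round bounds in [1] are at least quadratic in $m$. In ordinary group testing, two deterministic rounds are optimal up to a constant factor [6], and the optimal leading constant has been reached in few rounds for two and three defectives (see [8]).

In this paper we show that every leading constant above $0.5$ is attainable in a constant number of rounds, deterministically and on every matching. With $O(\log\log n)$ rounds we match the serial algorithm of [4] up to $O(n)$ tests. We also prove a lower bound on rounds for algorithms whose work scales with the size of the matching. It is an analogue of the bound of Damaschke and Sheikh Muhammad [5] for group testing with an unknown number of defectives.

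We write $\log$ for the binary logarithm and $\ln$ for the natural one.

## 2. Learning a Matching

There are $n$ chemicals. An unknown family of $m\le n/2$ disjoint pairs, the *matches*, forms their *matching*. The number $m$ is also unknown. A *test* is a set of chemicals, and it is *positive* if it contains a match. A set that contains no match is *matchless*. The tests of a round may depend only on the answers from earlier rounds. An algorithm must output the matching exactly.

**Theorem 1.** For all integers $n\ge2$ and $k\ge1$, there is a deterministic algorithm that finds the matching in $O(k)$ rounds with work at most
$$m\log n+O(n+2^{-k}n\log n).$$
The implied constants are absolute.

**Theorem 2.** There is a deterministic three-round algorithm with work at most
$$\Big(\frac{1+e\ln2}{4}+o(1)\Big)n\log n .$$

The constant in Theorem 2 is $0.72104\ldots$, slightly below $1/(2\ln2)=0.72134\ldots$.

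**Theorem 3.** Consider deterministic algorithms whose work is at most $(Am+\varepsilon n)\log n$ on every matching, where $A\ge1$ and $0<\varepsilon\le1/4$.

(a) If $n$ exceeds an absolute constant and $\varepsilon\ge1/\log n$, the number $R$ of rounds satisfies $(1000AR^2)^R>1/(4\varepsilon)$.

(b) If $A>1$ and $n$ is large in terms of $A$ and $\varepsilon$, then $O_A\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$ rounds suffice.

For fixed $A>1$ the two parts agree up to a constant factor. For work $m\log n+O(n)$, Theorems 1 and 3 place the number of rounds between $\Omega(\log\log n/\log\log\log n)$ and $O(\log\log n)$.

We use the binary representation method of [4], which we call Locate$(u,B)$. Let $B$ be matchless and $u\notin B$. Number the elements of $B$. For each bit position, test $u$ together with the elements that have a one there. If the partner of $u$ is known to be in $B$, this finds it in one round with $\lceil\log|B|\rceil$ tests. Without that knowledge, we reserve the number zero for "no partner" and use $\lceil\log(|B|+1)\rceil$ tests.

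## 3. Deterministic Matching-Finding Algorithm

We build larger and larger matchless sets. Before uniting several sets of size $s$, we must remove the matches between them. Locating such a match costs $\log s$ tests, which leaves $\log(n/s)$ tests of its budget unspent. That saving will pay for deciding which chemicals to locate.

The decision is made by pooling, as in two-stage group testing [6]. Here a pool may contain a match of its own, which spoils its test. The following lemma limits the damage.

**Lemma 1 (Pools).** Let $L\ge4$ and $s\ge L^8$ be powers of two, let $w=2\log L$, and let $|U|\le sL$. For each $b\in\{1,\dots,L\}$ and each power of two $d\in[s/L,\,2sL]$, there is a *$(b,d)$-family* of $w$ partitions of $U$, each into $d$ possibly empty pools, such that:

(a) Each pair of elements lies in at most four pools, counting all families together.

(b) If at most half of the $wd$ pools of a family are marked, then at most $2wd$ elements have all $w$ of their pools marked.

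*Proof.* In every partition, assign the elements to pools independently and uniformly. The expected number of pools containing a given pair is at most $2wL^2/s\le s^{-1/2}$. The pair therefore lies in five or more pools with probability at most $s^{-5/2}/120$. There are at most $s^{9/4}$ pairs, so (a) fails with probability at most $1/120$.

Fix a family and a marking as in (b). By the inequality of arithmetic and geometric means, an element has all its pools marked with probability at most $2^{-w}=L^{-2}$. The number $X$ of such elements satisfies
$$\mathbb E\,2^X\le(1+L^{-2})^{sL}\le e^{d}\le2^{wd/2}.$$
Hence $\Pr[X>2wd]\le2^{-3wd/2}$. There are at most $2^{wd}$ markings, so this family violates (b) with probability at most $4^{-d}$. The sum over all families is at most $2L\cdot4^{-s/L}<1/2$. ∎

### 3.1. Finding a Matching in Two Rounds

On small sets we can afford to lose a constant factor. As in the randomized algorithms of [1, 3], we eliminate most pairs and treat a few exceptional chemicals separately.

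**Lemma 2.** The matching on $s$ chemicals can be found deterministically in two rounds with work $O(s\log s)$.

*Proof.* We may assume $s$ is large. Put
$$p=\frac1{10\sqrt s},\qquad T=\lceil10^4s\ln s\rceil,\qquad \lambda=pT,\qquad \mu=p^2T,\qquad r=\lceil\sqrt s\rceil .$$
Choose $T$ tests, including each chemical in each test independently with probability $p$. By Chernoff bounds, with probability $1-o(1)$ every chemical is in at least $3\lambda/4$ tests and every pair is in at most $2\mu$.

For a set $\Lambda$ of test indices, call a chemical *light* if at least $\lambda/2$ of its tests are outside $\Lambda$. Let $G_\Lambda$ be the graph of pairs that lie in no test outside $\Lambda$.

Fix $\Lambda$, a set $X$ of chemicals, and a graph $H$ with $400s$ edges between $X$ and its complement, whose degrees outside $X$ are at most $r$. Reveal the tests of the members of $X$, and suppose that these members are light and pairwise share at most $2\mu$ tests. Any $j\le r$ of them together occur in at least $j\lambda/2-j^2\mu\ge j\lambda/3$ tests outside $\Lambda$. So $H\subseteq G_\Lambda$ has conditional probability at most
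$$(1-p)^{400s\lambda/3}\le e^{-133s\mu}.$$
There are at most $2^T2^ss^{800s}\le e^{80s\mu}$ triples $(\Lambda,X,H)$. We can therefore fix tests that satisfy the two Chernoff estimates and admit no such triple with $X$ light and $H\subseteq G_\Lambda$.

Perform these tests in the first round, and let $\Lambda$ be the positive ones. Then $G_\Lambda$ contains the matching, and $|\Lambda|\le s\mu=T/100$. Fewer than $r$ chemicals fail to be light, since $r$ of them would occur in at least $r\lambda/4-r^2\mu>T/100$ positive tests.

Let each light chemical select $r$ of its light neighbors in $G_\Lambda$, or all of them if it has fewer. Take a random subset $X$ of the light chemicals. On average, a quarter of the selections go from outside $X$ into $X$. Hence there are fewer than $1600s$ selections.

Let $Z$ consist of the chemicals that are not light or have at least $r$ light neighbors. Then $|Z|=O(\sqrt s)$, and $G_\Lambda-Z$ has $O(s)$ edges. Greedy coloring splits $G_\Lambda-Z$ into $O(\sqrt s)$ independent sets, and these are matchless.

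In the second round, test every edge of $G_\Lambda-Z$ and every pair in $Z$. Also run Locate$(z,C)$ for every $z\in Z$ and every color class $C$. This finds all matches with $O(s\log s)$ tests. ∎

### 3.2. Separating Matchless Subsets

A *block* of capacity $s$ is a matchless set of at most $s$ chemicals, possibly empty. A *group* is an ordered list of $L$ disjoint blocks of capacity $s$, with $L,s,w$ as in Lemma 1. We take the pools of that lemma on the union of the blocks. A match with both ends in this union is *inner*.

Procedure Separate (Figure 1) takes a group, a starting *rate* $\rho$, and a growth factor $g\ge2$. Both $\rho$ and $g$ are powers of two. The parameter $k$ controls when it gives up on a block and *sets it aside* for a final cleanup.

```
repeat the following step until no block remains:
  for each remaining block B, say the b-th, in parallel
    Round 1: test B ∪ Q for each pool Q of the (b, ρs)-family
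             B passes if at most half of these are positive; else B fails
    Round 2: if B passed, test B ∪ {u} for each u outside B
             whose w pools all gave positive tests
    Round 3: for each positive test of Round 2, run Locate(u, B),
             unless the block of u also passed and precedes B
  delete both ends of every match found
  remove the passed blocks from the group and from its pools
  if ρ ≥ 2^(k+2) then set aside all remaining blocks, else ρ := gρ
```
**Figure 1: Procedure Separate**

One step on one block is an *attempt*. Its *load* is $w\rho s$, the number of tests in its first round. Let $F$ and $P$ be the total loads of the failed and the passed attempts.

**Lemma 3 (Separate).** Suppose the group has $h$ inner matches and all rates used lie in $[1/L,\,2L]$.

(a) Each inner match is either located exactly once or has both ends set aside.

(b) The work is at most $F+3P+h\log s$, and $F\le20wh$.

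(c) At most $2^{-k}h$ chemicals are set aside, and no block fails at rate $2L$.

(d) If the first step has total load $I$, the work is at most $3I+(\log s+80gw)h$.

*Proof.* If $u$ has its partner in $B$, all pools of $u$ give positive tests. An inner match is therefore found as soon as either of its blocks passes. The rule in Round 3 prevents a duplicate search. This proves (a). By Lemma 1(b), Round 2 of a passed attempt costs at most twice its load, which gives the work bound in (b).

Let $h_B$ count the inner matches that initially have an end in $B$. For an attempt on $B$ with $d=\rho s$, let $z$ count its pools that contain a match. At most $wh_B+z$ of its first-round tests are positive. Failure thus implies
$$d<4h_B\qquad\text{or}\qquad wd<4z. \tag{1}$$
The values of $d$ used for one block are distinct powers of two. Failures of the first kind therefore have total load at most $\sum_B8wh_B=16wh$. By Lemma 1(a), the values of $z$ sum to at most $4h$ over all attempts. Failures of the second kind therefore have total load at most $16h\le4wh$. This proves (b).

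If $\rho\ge4$, the first alternative in (1) is impossible, so a failure requires $z>\rho s$. The blocks failing at this rate hold at most $4h/\rho$ chemicals. For $\rho=2L$ no block fails, because $z\le4h\le2sL$. This proves (c).

Every attempt after the first step follows a failure of the same block. Hence $P\le I+gF$, and (d) follows from (b). ∎

### 3.3. Merging Matchless Subsets

Put $\nu=\lceil\log n\rceil$ and $N=2^\nu$. We pass through capacities $s_i=2^{\sigma_i}$, for integers $\sigma_0<\dots<\sigma_\ell$. *Level* $i<\ell$ has *width* $\alpha_i=\sigma_{i+1}-\sigma_i$. It uses groups of $L_i=4^{\alpha_i}$ blocks, so its value of $w$ is $4\alpha_i$.

Finishing each level before starting the next could take about $k$ steps per level. Procedure Merge (Figure 2) instead lets blocks advance as soon as they pass. A failure multiplies the rate by $g$, and a pass divides it by four.

```
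all input blocks arrive at level 0 at time 0
for t := 0, 1, 2, ... while blocks remain below level ℓ
  for each level i < ℓ in parallel
    arrange the blocks that have just arrived into groups of L_i,
      and set aside those left over
    start Separate on each new group at rate 2^(-k) g^(t-i) 4^(-i)
    perform one step of Separate on every group of this level
    within each group, unite the blocks that have just passed,
      2^(α_i) at a time, and set aside those left over
    the unions arrive at level i+1 at time t+1
```
**Figure 2: Procedure Merge**

**Lemma 4 (Merge).** Suppose that $2\le g\le2^k$, that $\alpha_{i+1}\le2\alpha_i$ for consecutive widths, and that
$$2\ell+2k+2\le\alpha_i\le\min(\sigma_i,\nu-\sigma_i)/16\qquad(i<\ell).$$
Given $N/s_0$ disjoint blocks of capacity $s_0$, Merge produces at most $N/s_\ell$ blocks of capacity $s_\ell$ in $O(\ell+k/\log g)$ rounds. It sets aside $O(2^{-k}n)$ chemicals. Its work is $O(2^{-k}n\log n)$, plus at most $\sigma_i+480g\alpha_i$ for each match that is inner to a group of level $i$.

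*Proof.* *Rounds.* Every group of level $i$ that runs at time $t$ has rate $2^{-k}g^{t-i}4^{-i}$, and $t\ge i$. Rates are multiplied by $g$ only when they are below $2^{k+2}$. All rates therefore lie in
$$[2^{-k-2\ell},\ g2^{k+2})\subseteq[1/L_i,\ 2L_i].$$
Also $s_i\ge L_i^8$, so Lemma 3 applies. In particular, the unions are matchless, and each match is inner to at most one group. The upper bound on rates gives $t<\ell+(2k+2\ell)/\log g$.

*Chemicals set aside.* Separate sets aside at most $2^{-k}m$ chemicals in all. At a given time and level, the blocks left out of groups hold at most $L_is_i\le N2^{-\alpha_i}$ chemicals. Level $i$ has at most $N/(L_is_i)$ groups, so the blocks left out of unions also hold at most $N2^{-\alpha_i}$. The sum over times and levels is at most
$$2\ell(3\ell+2k)\,N\,4^{-\ell-k-1}=O(2^{-k}n).$$

*Work.* Let $F$ and $P$ now be totals over all groups, and let $I\le2^{-k}N\nu$ be the load at time 0. A repeated attempt has $g$ times the load of the preceding failure. The first attempt on a union has at most half the total load of the passes that formed it, since the rate is divided by four and $w$ at most doubles. Hence
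$$F+P\le I+gF+P/2,$$
which gives $F+3P\le6I+6gF$. By Lemma 3(b), a match inner to a group of level $i$ contributes at most $80\alpha_i$ to the bound on $F$. Locating it costs at most $\sigma_i$. ∎

### 3.4. Putting the Levels Together

We now prove Theorem 1. We may assume that $k\ge4$ and that $n$ exceeds an absolute constant. Then
$$y=\lceil2^{-k}\nu\rceil+2000\le\nu/9 .$$
Take $g=2$ and $\sigma_0=y$, and define the widths by
$$\alpha_i=\lfloor\min(\sigma_i,\nu-\sigma_i)/1000\rfloor .$$
Stop at the first $\ell$ with $\nu-\sigma_\ell\le y$.

For $i<\ell$ we have $\alpha_i\ge2$ and $\alpha_i\ge\min(\sigma_i,\nu-\sigma_i)/2000$. Hence $\ell=O(\log(\nu/y))=O(k)$. Consecutive widths satisfy $\alpha_{i+1}<\alpha_i+1+\alpha_i/1000\le2\alpha_i$.

Call a level *wide* if $\alpha_i\ge2\ell+2k+2$, and *narrow* otherwise. The widths first rise and then fall, so the wide levels form an interval, possibly empty. On a narrow level, either $\sigma_i$ or $\nu-\sigma_i$ is $O(k)$. The narrow widths therefore sum to $O(k)$.

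The algorithm is in Figure 3. Between calls we pad with empty blocks, so that there are exactly $N/s$ blocks of the current capacity $s$.

```
Step 1: split the chemicals into N/2^y sets of size at most 2^y
        find and delete the matches inside each set by Lemma 2
Step 2: go through the levels in order
        on a narrow level i:
          form groups of L_i blocks and run Separate from rate 1/L_i
          within each group, unite the passed blocks 2^(α_i) at a time,
            using empty blocks in place of those set aside
        on the interval of wide levels: run Merge
Step 3: run Separate from rate 1 on all blocks as a single group
        let Y be the union of the passed blocks
Step 4: let W be the set of all chemicals set aside
        apply Lemma 2 to W, and run Locate(u, Y) for each u in W
```
**Figure 3: Algorithm DeterministicMatch**

**Step 1** takes two rounds and $O(ny)$ work.

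**Step 2.** On a narrow level the rate never exceeds $2L_i$, by Lemma 3(c). The level therefore takes $O(\alpha_i)$ rounds. By Lemma 3(d), its work is at most $12N\alpha_i4^{-\alpha_i}$, plus $\sigma_i+640\alpha_i\le\nu$ per inner match. Each width occurs a bounded number of times, so the first terms sum to $O(n)$.

By Lemma 4, the wide levels take $O(k)$ rounds. Their work is $O(2^{-k}n\log n)$, plus $\sigma_i+960\alpha_i\le\nu$ per inner match.

**Step 3.** Here $\log L=\nu-\sigma_\ell$ lies between $2$ and $y\le\nu/9$, so $s\ge L^8$ and $w\le2y$. As before, the rate never exceeds $2L$. The step takes $O(k)$ rounds. By Lemma 3(d), its work is $O(ny)$, plus at most $\nu$ per inner match.

**Step 4.** The set $Y$ is matchless, and every undeleted chemical is in $Y$ or $W$. So this step finds all remaining matches. Since $|W|=O(2^{-k}n)$, it takes two rounds and $O(2^{-k}n\log n)$ work.

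Each match is inner to at most one group during the whole algorithm. The total work is therefore $m\nu+O(ny)$, in $O(k)$ rounds. This proves Theorem 1. ∎

## 4. Lower Bound and Algorithms with Fewer Rounds

### 4.1. Lower Bound

We prove Theorem 3(a). The adversary commits a few matches in each round and keeps many other pairs possible. It must also ensure that its matches are disjoint, a constraint that is absent in group testing [5]. We handle this by keeping possible pairs in *every* large set.

The claim is immediate if $R>\log\log n$, so assume otherwise. Put
$$\gamma=\frac1{100R},\qquad w=\Big\lfloor\frac{\ln n}{200R^2}\Big\rfloor,\qquad t=\lceil n^{4\gamma}\rceil .$$
Then $w\to\infty$, $e^{2wR}\le n^\gamma$, and $n^\gamma$ grows faster than every power of $\log n$.

At the end of each round, the adversary answers according to the matches committed so far. A chemical is *free* if it is in no committed match. A pair of free chemicals is *open* if it lies in no test that has been answered negatively. Committing an open pair preserves all earlier answers.

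The position is *$(u,\delta)$-dense* if every set of $u$ free chemicals contains at least $\delta\binom u2$ open pairs. By averaging, larger sets then also have density at least $\delta$.

**Lemma 5 (One round).** Let the position be $(u,\delta)$-dense, with $u\ge n^{3/4}$ and $\delta\ge n^{-\gamma}$. Given $T$ tests, the adversary can commit at most $3T/w+n^{0.6}$ pairs so that, after it answers, the position is $(u\lceil n^{14\gamma}\rceil,\ \delta e^{-2w})$-dense.

*Proof.* A test of this round is *pending* as long as it contains no committed pair and has not been *abandoned*. Tests are abandoned only in Step 3.

*Step 1.* While some open pair lies in at least $w$ pending tests, commit it. This uses at most $T/w$ pairs.

*Step 2.* Every open pair now lies in fewer than $w$ pending tests. So at most
$$\frac{w\binom n2}{\delta\binom u2}\le n^{0.6}$$
pending tests contain $u$ or more free chemicals. While there is such a test, commit an open pair inside it. Let $G$ be the graph of pairs that are open after this step.

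*Step 3.* While an open pair lies in a pending test, choose an open pair that lies in the largest number $j<w$ of them. With probability $j/w$, commit it. Otherwise abandon these $j$ tests.

The numbers $j$ sum to at most $T$. Step 3 thus commits at most $T/w$ pairs in expectation, and at most $2T/w$ with probability at least $1/2$.

Call an edge of $G$ *live* while its ends are free and it lies in no abandoned test. An edge that is live at the end lies only in tests containing committed pairs, so it stays open after the answers.

Call a $t$-set $X$ of vertices of $G$ *spread* if no test pending at the start of Step 3 contains an edge of $G[X]$ and a third element of $X$. Call $X$ *good* if it is spread and spans $E\ge\frac\delta4\binom t2$ edges of $G$.

Fix a good $X$. For $0\le a<w$, let $\pi(a)=a!/w^a$. This function is nonincreasing, with $\pi(0)=1$ and $\pi(a)\ge e^{-w}$. Give each edge of $G[X]$ the initial value $\pi(a)$, where $a$ is the number of its pending tests.

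Update this value only in an iteration that starts with the edge live and processes one of its tests. If the tests are abandoned, the value becomes 0. Otherwise it becomes $\pi(a')$, where $a'\le a-1$ is the new count. The greedy choice ensures $j\ge a$, so the expected new value is at least
$$\frac aw\,\pi(a-1)=\pi(a).$$

The sum of the values is therefore a submartingale, starting at $e^{-w}E$ or more. Whether an iteration updates it is known before the coin is tossed, and at most $wE$ iterations do. Since $X$ is spread, each of them changes the sum by less than $w$. By Azuma's inequality, the final sum is below $e^{-w}E/2$ with probability at most
$$\exp\Big(-\frac{e^{-2w}E}{8w^3}\Big)\le\exp\Big(-\frac{n^{-2\gamma}t(t-1)}{64w^3}\Big)\le n^{-2t}.$$

There are at most $n^t$ good sets. Fix an outcome in which this happens for none of them and Step 3 commits at most $2T/w$ pairs. If a good set is entirely free at the end, its final sum counts its live edges. So at least a fraction $e^{-w}/2$ of its edges stay open.

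Now let $U$ consist of $u'=u\lceil n^{14\gamma}\rceil$ chemicals that are free at the end. Let $X$ be a random $t$-subset of $U$. It spans at least $\delta\binom t2$ edges of $G$ on average. By Steps 1 and 2, it fails to be spread with probability at most $t^3wu/(u'-2)\le\delta/4$. Good sets therefore contribute at least $\frac\delta2\binom t2$ to this average. The density of open pairs in $U$ is then at least $\delta e^{-w}/4\ge\delta e^{-2w}$. ∎

The initial position is $(\lceil n^{3/4}\rceil,1)$-dense. Apply Lemma 5 in all $R$ rounds. Throughout, $\delta\ge e^{-2wR}\ge n^{-\gamma}$ and $u\le n^{3/4+15\gamma R}=n^{0.9}$.

Let $m_r$ count the pairs committed after round $r$, with $m_0=0$. The algorithm would perform the same tests in round $r$ if the $m_{r-1}$ committed pairs were the whole matching. So that round has at most $(Am_{r-1}+\varepsilon n)\log n$ tests. Since $3/w\le900R^2/\log n$ and $n^{0.6}\le\varepsilon n$, we get
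$$m_r+\varepsilon n\le1000AR^2\,(m_{r-1}+\varepsilon n).$$

If $(1000AR^2)^R\le1/(4\varepsilon)$, then $m_R\le n/4$. At least $n/2$ chemicals remain free, so some pair is open. The algorithm cannot tell whether this pair is a match. This proves Theorem 3(a). ∎

### 4.2. An Algorithm That Meets the Bound

For Theorem 3(b), we may assume $1<A\le2$. Fix $k\ge4$ and let $n$ be large. Choose a power of two $g\in[\sqrt k,2\sqrt k)$, and put
$$\alpha=\Big\lfloor\frac{(A-1)\nu}{3000g}\Big\rfloor,\qquad\sigma_i=\lfloor\nu/3\rfloor+i\alpha .$$
Stop at the first $\ell$ with $\nu-\sigma_\ell<16\alpha$. Then $\ell=O_A(\sqrt k)$.

We obtain the initial blocks in one round from affine lines, a design also used in [7]. Let $\mathbb F$ be the field with $N/s_0$ elements, and let $S\subseteq\mathbb F$ have size $s_0$. Place the chemicals at distinct points of $S\times\mathbb F$. For $2^ks_0$ different slopes $a$ and all $b\in\mathbb F$, test the line $\{(x,ax+b):x\in S\}$. This costs $2^kN$ tests.

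Each match lies on at most one line. So for some slope, the positive lines hold at most $2^{-k}n$ chemicals. Set these aside and take the other lines of that slope as blocks, padding with empty blocks.

Run Merge. Then run Separate on all resulting blocks as one group, starting from rate $2^{-k}$. For this group $15\alpha\le\log L<16\alpha$, so Lemma 3 applies when $n$ is large. Finish with Step 4 of Figure 3.

By Lemmas 3 and 4, each match is charged at most $\nu+2560g\alpha\le A\nu$ tests. For large $n$ the work is therefore $Am\log n+O(2^{-k}n\log n)$. The number of rounds is $O(\ell+k/\log g)=O_A(k/\log k)$. Taking $k=\log(1/\varepsilon)+O(1)$ proves Theorem 3(b). ∎

### 4.3. A Three-Round Algorithm

For Theorem 2 we test the lines of several labeled projective planes, as in [2]. We stop when each chemical has about $\sqrt n$ possible partners left, and we need a single choice of labels that serves all matchings.

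Let $p$ be the least prime with $v=p^2+p+1\ge en/2$. By the prime number theorem, $v=(e/2+o(1))n$. A *placement* is an injection of the chemicals into the $v$ points of a projective plane of order $p$. We write $|H|$ for the number of edges of a graph $H$.

**Lemma 6 (Planes).** Fix $\Delta\ge1$ and let $n$ be large. Let $H$ be a graph on the chemicals with maximum degree at most $\Delta$. In a uniformly random placement, the edges of $H$ lie on at most $n/2$ lines with probability at most $e^{5n-|H|}$.

*Proof.* Fix a set $\Lambda$ of $qv\le n/2$ lines, so that $q\le1/e$. Call two distinct points *adjacent* if their line is in $\Lambda$. Let $f(x)$ be the fraction of the lines through $x$ that belong to $\Lambda$. Two distinct lines meet in exactly one point, so for a uniform point
$$\mathbb Ef=q,\qquad\mathbb Ef^2=\frac{|\Lambda|^2+p|\Lambda|}{v(p+1)^2}\le q^2+\frac1p .$$
The fraction of points adjacent to $x$ is $f(x)+O(1/p)$. For $x\ne x'$, the fraction adjacent to both is $f(x)f(x')+O(1/p)$.

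Take $j\le\Delta$ independent uniform points, and let $X$ be the fraction of points adjacent to all of them. The estimates above give $\mathbb EX=q^j+o(1)$ and $\mathbb EX^2=q^{2j}+o(1)$, uniformly in $\Lambda$. Call the tuple *bad* if $X>2e^{-j}$. By Chebyshev's inequality, this has probability at most some $\beta=o(1)$.

Now assign independent uniform points to the chemicals, one chemical at a time. Call a chemical bad if the points of its earlier $H$-neighbors form a bad tuple. For a set $Z$ of chemicals, we bound the probability that $Z$ is the set of bad chemicals and all edges of $H$ join adjacent points.

- If $|Z|\le n/\Delta$, each chemical outside $Z$ with $j$ earlier neighbors contributes a factor of at most $2e^{-j}$. The product is at most $2^ne^{n-|H|}$.
- If $|Z|>n/\Delta$, then $Z$ contains at least $n/\Delta^3$ chemicals with pairwise disjoint neighborhoods. They are all bad with probability at most $\beta^{n/\Delta^3}\le e^{-\Delta n}\le e^{-|H|}$.

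Sum over the $2^n$ sets $Z$ and the at most $2^v\le e^n$ sets $\Lambda$. Then condition on the assignment being injective, which has probability at least $n!/n^n\ge e^{-n}$. The result is at most $4^ne^{3n-|H|}\le e^{5n-|H|}$. ∎

Fix $0<\eta\le1/2$, and put
$$D=\lceil(\tfrac12+\eta)\ln n\rceil,\qquad c=\lceil4/\eta^2\rceil,\qquad b=\lceil\eta n\rceil .$$
An *obstruction* is an edge-disjoint union of $b$ copies of $K_{2,c}$ with maximum degree at most $3c$. There are at most $n^{(c+2)b}$ obstructions, each with $2cb\ge5n$ edges.

Take $D$ independent placements. By Lemma 6, the expected number of obstructions that lie on at most $n/2$ lines in every one of them is at most
$$n^{(c+2)b-(1/2+\eta)(2cb-5n)}\le n^{2b-2\eta cb+5n}\le n^{(2-3/\eta)b}<1 .$$
Fix placements for which there is no such obstruction.

**Round 1.** Test all $Dv$ lines. Let $G$ be the graph of pairs whose $D$ lines are all positive. It contains the matching. Each placement has at most $n/2$ positive lines, so $G$ contains no obstruction.

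Starting from $W=\emptyset$, repeatedly pick a copy of $K_{2,c}$ in $G-W$. Put its two vertices of degree $c$ into $W$. Also put into $W$ every vertex that has now been used $c$ times on the larger side.

The copies picked are edge-disjoint, and their union has maximum degree at most $3c$. So fewer than $b$ are picked, and $|W|\le3b$. In $G-W$, any two vertices have fewer than $c$ common neighbors. Counting paths of length two shows that $G-W$ has $O_\eta(n^{3/2})$ edges.

**Round 2.** Order the chemicals. For $u\notin W$, the later neighbors of $u$ in $G-W$ induce a graph of maximum degree below $c$. Split them into $c$ independent sets $C$, which are matchless, and test each $C\cup\{u\}$. This costs at most $cn$ tests.

Each match that avoids $W$ produces exactly one positive test, namely at its earlier end, and there are no other positive tests. Removing $W$ and these earlier ends from the chemicals leaves a matchless set $Y$.

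**Round 3.** Run Locate$(u,C)$ for each of these positive tests. There are at most $n/2$ of them, and their sets $C$ have total size $O_\eta(n^{3/2})$. Since
$$\lceil\log|C|\rceil\le\tfrac12\log n+|C|/\sqrt n+1,$$
this costs at most $\frac14n\log n+O_\eta(n)$ tests. Also run Locate$(u,Y)$ for every $u\in W$. The matches inside $W$ are found by running Lemma 2 alongside Rounds 2 and 3.

All matches are now known. The work is at most
$$Dv+\tfrac14n\log n+O(|W|\log n)+O_\eta(n)=\Big(\frac{1+e\ln2}4+O(\eta)+o(1)\Big)n\log n .$$
Letting $\eta$ tend to zero sufficiently slowly proves Theorem 2. ∎

## 5. Discussion

The counting bound for gap closing can be approached to within any fixed factor above one by a deterministic procedure with a constant number of rounds. The results are asymptotic. The constants in Theorem 1 are large, and we make no claim about laboratory values of $n$. Several questions remain.

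- Can a fixed number of deterministic rounds achieve worst-case work $(0.5+o(1))\,n\log n$? Theorem 3(a) rules this out only for the stronger guarantee $m\log n+o(n\log n)$.
- For work $(m+\varepsilon n)\log n$, can the remaining factor of $\log\log(1/\varepsilon)$ in the number of rounds be closed?
- The tables in Lemmas 1 and 2 and in Section 4.3 are chosen once, independently of the matching, and can be found by exhaustive search. Can they be constructed deterministically in polynomial time?
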